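\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\AA}{\mathcal A}
\renewcommand{\SS}{\mathcal S}
\newcommand{\OO}{\mathcal O}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tp}{top}

\title{Real Critical Points of Sequential Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reward optimization in a Markov decision process with state aggregation leads to one system of critical equations for each face of the policy polytope. In experiments, many solutions of these systems are not real. We ask whether this is unavoidable, and show that it never is. For every aggregation pattern, number of actions and discount factor, there is an open set of decision processes for which all complex critical points on all faces are real. Their number is given by an explicit formula. In contrast, at most half of the critical points on an edge can be policies, and this is sharp. The construction also gives blind controllers with $n$ states and $3^{n-o(n)}$ critical policies, and shows that three-player games with a common payoff attain the McKelvey--McLennan bound on the number of totally mixed equilibria.
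\end{abstract}

\maketitle

\section{Introduction}

An agent that controls a Markov process often sees only the class of the current state in some partition of the state space. This is called state aggregation, and it is a basic kind of partially observable Markov decision process (POMDP). With full observation, the best stationary policy is found by a linear program \cite{Der}. With aggregation the problem is NP-hard \cite{VLB}, and the number of critical points of the reward becomes a natural measure of its difficulty.

M\"uller and Mont\'ufar \cite{MM} bounded this number by passing to state-action frequencies. The related geometry of value functions is studied in \cite{AM}. For state aggregation, Dressler, Garrote-L\'opez, Mont\'ufar, M\"uller and Rose \cite{DGMMR} showed that the feasible frequencies form the nonnegative part of a linear section of a product of varieties of rank-one matrices. They bounded the number of complex critical points on each boundary component and solved the critical equations for random data. Their counts drop twice. For example, a blind controller with five states and three actions has $71$ complex critical points, of which on average $21.4$ are real and $3.7$ are feasible.

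They suggest looking for better estimates of the complex and feasible counts. The number in the middle raises a question that does not seem to have been asked: \emph{can all critical points of a decision process be real?} There is no general reason to expect this. A generic real linear function on the toric surface $xyz=1$ has three critical points, and exactly one of them is real. In our setting the transition probabilities must also be nonnegative, and the same data must serve exponentially many boundary components.

\smallskip
In this paper we answer the question affirmatively for every format (Theorem~\ref{thm:real}). We bound the number of complex critical points by an explicit coefficient (Proposition~\ref{prop:upper}), and construct decision processes with that many real critical points on all components at once. Thus the first drop is never forced. The second drop is forced as soon as there are two actions and two states share an observation (Theorem~\ref{thm:edge}). Still, a blind controller with $2n-1$ states and enough actions can have as many feasible critical points as one with $n$ states has complex ones on a component (Theorem~\ref{thm:double}).

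The closest result that we know concerns games. McKelvey and McLennan \cite{McM} showed that all complex solutions of the equations for a totally mixed Nash equilibrium can be real and feasible. Their construction chooses the equations of the players independently. Our equations are the partial derivatives of one function, so this freedom is missing. Corollary~\ref{cor:games} shows that for three players it is not needed. Kozhasov \cite{Koz} proved full reality for another gradient system, the eigenvector equations of a symmetric tensor.

Our method owes two ideas to real enumerative geometry: coefficients of widely different sizes \cite{Stu}, and degeneration to flags in general position \cite{RTV,Sot}. The new ingredient is a sign rule that makes every double solution of the degeneration split into two real ones. The use of polar degrees for the complex count is proposed in \cite{MM,DGMMR} and, as far as we recall, pursued in Rose's doctoral thesis. We claim no novelty for the polar degrees themselves. They need a correction when the hyperplane at infinity is tangent to the variety \cite[Section~6]{MRWW}, and we compute that correction here.

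\smallskip
Section~\ref{sec:pomdp} sets up the critical equations, and Section~\ref{sec:complex} bounds their number of complex solutions. Section~\ref{sec:real} proves the main theorem and compares it with the experiments of \cite{DGMMR}. Section~\ref{sec:feasible} treats feasible solutions.

\medskip
\textbf{Notation:} We write $\Sigma x$ for the sum of the entries of a vector or matrix, $\one$ for an array of ones, and $e_i$ for a unit vector. The probability simplex on $\mathcal X$ is $\Delta_{\mathcal X}$. The coefficient of $t^j$ in $f$ is $[t^j]f$, and $\chi(\cdot)$ is $1$ if its argument is true and $0$ otherwise. A critical point of a function is \emph{nondegenerate} if the Hessian there is invertible.

\section{Decision processes and their critical equations}\label{sec:pomdp}

Let $\SS$ be a set of $n$ states, partitioned into nonempty classes $S_o$ of size $d_o$, indexed by the observations $o\in\OO$. Let $\AA$ be a finite set of actions and $\gamma\in(0,1)$ a discount factor. The \emph{data} of the process are transition probabilities $\alpha(\cdot|s,a)\in\Delta_\SS$, a strictly positive initial distribution $\mu\in\Delta_\SS$, and a reward vector $r\in\RR^{\SS\times\AA}$. The controller is \emph{blind} if there is only one observation.

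A \emph{policy} $\pi$ consists of a distribution $\pi_o\in\Delta_\AA$ for each $o$. It induces a column-stochastic transition matrix $P_\pi$ on $\SS$, and a state frequency $\rho$ defined by
\begin{equation}\label{eq:flow}
\rho=(1-\gamma)\mu+\gamma P_\pi\rho .
\end{equation}
The state-action frequency $\eta$ has blocks $\eta_o=\rho|_{S_o}\otimes\pi_o$, and the reward is $R(\pi)=\langle r,\eta\rangle$.

Let $C$ be the matrix with columns
\begin{equation}\label{eq:C}
C_{sa}=e_s-\gamma\alpha(\cdot|s,a)-(1-\gamma)\mu .
\end{equation}
These lie in the space of vectors with sum zero, which we identify with $\RR^{n-1}$. Equation \eqref{eq:flow} reads $C\eta+(1-\gamma)(\Sigma\eta-1)\mu=0$. Equivalently, $C\eta=0$ and $\Sigma\eta=1$. Generic data give a generic pair $(C,r)$.

The faces of the policy polytope, and the corresponding \emph{boundary components} of the set of frequencies, are indexed by tuples $K=(K_o)$ of nonempty subsets of $\AA$. Put $k_o=|K_o|$. Let $X_K$ be the smooth variety of those $\eta$ in $W=\bigoplus_o\CC^{S_o\times K_o}$ all of whose blocks have rank exactly one.

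\begin{definition}
Let $A(v)=r+C^Tv$, with blocks $A_o(v)$. The \emph{critical points on $K$} are the critical points on $X_K\times\CC^{n-1}\times\CC$ of the Lagrangian
\begin{equation}\label{eq:L}
L(\eta,v,\lambda)=\lambda+\sum_o\langle A_o(v)-\lambda\one,\eta_o\rangle .
\end{equation}
Such a point is \emph{feasible} if all entries of $\eta\in W$ are positive.
\end{definition}

Equation \eqref{eq:flow} is an invertible linear system for $\rho$. Hence the feasible critical points are the critical points of $R$ in the relative interior of the face, and the two notions of nondegeneracy agree.

For generic data all critical points are nondegenerate, and no entry or row sum of $\eta$ vanishes. Indeed, if $(C,r)$ is allowed to vary, the critical equations cut out transversally an affine bundle over the irreducible variety $X_K\cap\{\Sigma\eta=1\}$. This bundle has the same dimension as the space of pairs $(C,r)$, so generic smoothness and a dimension count give the claim.

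\begin{example}\label{ex:run}
Take three states, two actions and $(d_1,d_2)=(2,1)$, the format of the running example in \cite{DGMMR}. The policy polytope is a square. Its four vertices, four edges and interior give nine systems of critical equations.
\end{example}

\section{The geometry of the complex solutions}\label{sec:complex}

In this section we find the number that the real construction has to reach. Define polynomials $\delta_{d,k}(t)$ by $\delta_{d,k}=0$ if $\min(d,k)\le0$, and otherwise by
\begin{equation}\label{eq:rec}
\delta_{d,k}=\delta_{d-1,k-1}+t\,\delta_{d-1,k}+t\,\delta_{d,k-1}+2t\,\delta_{d-1,k-1}+t\,\chi(d=k).
\end{equation}
Thus $\delta_{d,1}=t^d$, and $\delta_{d,2}=d\,t^{d-1}+(2d-2)t^d+d\,t^{d+1}$ for $d\ge2$. Set
\begin{equation}\label{eq:D}
D(K)=[t^n]\Big(\prod_o\delta_{d_o,k_o}-\prod_o\delta_{d_o-1,k_o-1}\Big).
\end{equation}

\begin{proposition}[Complex critical points]\label{prop:upper}
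For generic data there are at most $D(K)$ critical points on $K$.
\end{proposition}

We use multidegrees \cite[Chapter~8]{MS}. Let $N\subset\CC^w\times\CC^w$ be a variety of dimension $w$ that is stable under scaling either factor. Write its multidegree as $\sum_jc_jh_1^{w-j}h_2^j$ and put $\delta_N=\sum_jc_jt^j$. This polynomial is multiplicative under products. For $0<j<w$, the number $c_j$ is the integral of $h_1^{j-1}h_2^{w-1-j}$ over the image of $N$ in $\PP^{w-1}\times\PP^{w-1}$, where $h_1,h_2$ are the hyperplane classes.

The conormal variety $N_{d,k}$ of the $d\times k$ matrices of rank one is the closure of
\[
\{(\rho\otimes\pi,A):\ \rho\ne0,\ \pi\ne0,\ A\pi=0,\ \rho^TA=0\}.
\]
We also need the numbers
\[
M(a,b,c)=[x^ay^bz^c]\,(y+z)^a(x+z)^b(x+y)^c .
\]
By MacMahon's master theorem their generating function is $(1-xy-xz-yz-2xyz)^{-1}$; see \cite{Vid}.

\begin{lemma}\label{lem:polar}
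We have $\delta_{N_{d,k}}=\delta_{d,k}$ and $[t^{c+1}](\delta_{a+1,b+1}-\delta_{a,b})=M(a,b,c)$.
\end{lemma}

\begin{proof}
The constant term of $\delta_{N_{d,k}}$ is zero. The other coefficients are the polar degrees of $\PP^{d-1}\times\PP^{k-1}$, which are the degrees of the Chern classes of the first jet bundle of $\mathcal O(1,1)$ \cite{Pie}. By the Euler sequences,
\[
[t^j]\,\delta_{N_{d,k}}=[x^{d-1}y^{k-1}]\,(x+y)^{j-1}\frac{(1+y)^d(1+x)^k}{1+x+y}.
\]
Subtract the same expression for $(d-1,k-1)$ and use $(1+x)(1+y)-xy=1+x+y$. The result is $M(d-1,k-1,j-1)$. Therefore
\[
\sum_{d,k\ge1}\delta_{N_{d,k}}\,x^dy^k=\frac{txy}{(1-xy)(1-xy-tx-ty-2txy)},
\]
which is equivalent to \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
If all $k_o=1$, there is one critical point and $D(K)=1$. So assume $w=\dim W>n$. Put $N=\prod_oN_{d_o,k_o}$, and let $\widehat N\subset W\times W\times\PP^1$ be the closure of
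\[
\{(\eta,A,\lambda):\ (\eta,A-\lambda\one)\in N\}.
\]
Its fiber over $\lambda=0$ is $N$. We first compute its fiber $N'$ over $\lambda=\infty$.

Consider one block, and change bases so that the rank-one matrix $\one$ becomes $e_1\otimes e_1$. Put $\tau=-1/\lambda$ and $A=\left(\begin{smallmatrix}a&b^T\\c&B\end{smallmatrix}\right)$. Where $1+\tau a\ne0$, Gaussian elimination gives
\[
e_1\otimes e_1+\tau A=G_1\begin{pmatrix}1+\tau a&0\\0&\tau B_\tau\end{pmatrix}G_2,
\qquad B_\tau=B-\frac{\tau\,cb^T}{1+\tau a}.
\]
Here $G_1,G_2$ are unipotent, regular in $(a,b,c,\tau)$, and equal to the identity at $\tau=0$. For $\tau\ne0$, the pair $(\eta,e_1\otimes e_1+\tau A)$ lies in $N_{d,k}$ exactly when
\[
G_1^T\eta\,G_2^T=\begin{pmatrix}0&0\\0&\eta'\end{pmatrix}
\quad\text{with}\quad(\eta',B_\tau)\in N_{d-1,k-1}.
\]
This change of coordinates trivializes the family near $\tau=0$. So $N'$ is reduced, and is the product of the varieties $N_{d_o-1,k_o-1}$ and linear factors $\{0\}\times\CC^{d_o+k_o-1}$. It is empty if some $d_o$ or $k_o$ equals $1$. In all cases $\delta_{N'}=\prod_o\delta_{d_o-1,k_o-1}$.

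Remove the loci $\eta=0$ and $A=0$ from $\widehat N$, and divide by the scalings of $\eta$ and of $(A,\lambda)$. We obtain a projective variety $Z$ of dimension $w-1$, inside a $\PP^1$-bundle over $\PP(W)\times\PP(W)$. The coordinate $\lambda$ is a rational section of $\mathcal O(0,1)$, so $h_2$ is the class of $\{\lambda=0\}-\{\lambda=\infty\}$. Hence
\[
\int_Zh_1^{n-1}h_2^{w-n}=[t^n](\delta_N-\delta_{N'})=D(K).
\]
For generic data, the critical points are isolated points of the subset of $Z$ where $C\eta=0$ and $A$ lies in the span of $r$ and the rows of $C$. This subset is cut out by $n-1$ sections of class $h_1$ and $w-n$ sections of class $h_2$. Both classes are base point free, so it has at most $D(K)$ isolated points \cite[Section~12.2]{Ful}.
\end{proof}

\begin{example}
In Example~\ref{ex:run}, each vertex has $D=1$. The two edges on which the first observation randomizes have $D=2$, the other two have $D=0$, and the interior has $D=2$. The total is $10$.

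For a blind controller, Lemma~\ref{lem:polar} gives $D(K)=M(n-1,n-1,k-1)$. For $k=n$ these are the Franel numbers $\sum_j\binom{n-1}{j}^3=1,2,10,56,346,\dots$
\end{example}

\section{Decision processes with only real critical points}\label{sec:real}

We now show that the bound is attained over the real numbers.

\begin{theorem}[All critical points can be real]\label{thm:real}
Fix the partition $(d_o)$, the action set $\AA$ and $\gamma\in(0,1)$. There is a nonempty open set of data $(\alpha,\mu,r)$, with $\alpha$ and $\mu$ strictly positive, for which every boundary component $K$ has exactly $D(K)$ complex critical points, all of them real and nondegenerate.
\end{theorem}

In particular, equality holds in Proposition~\ref{prop:upper}. We first construct suitable real affine maps $A_o$, without regard to stochasticity, and then turn them into a decision process.

\subsection{A recursive construction}

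In this subsection $v$ ranges over $\RR^q$ for an arbitrary $q\ge0$. Number the observations, the actions, and the states within each class, all starting from $1$.

Fix rational affine functions $z_{o,i}$ on $\RR^q$, for $o\in\OO$ and $0\le i\le q$, in general position. This means that any $j\le q$ of them cut out a flat of codimension $j$, and that no $q+1$ have a common zero. Every affine map $A_o$ then has a unique expression
\[
A_o(v)_{sa}=\sum_{i=0}^qT_{oisa}\,z_{o,i}(v).
\]
We will give $T_{oisa}$ the sign $(-1)^{is}$, and let its absolute value grow rapidly in the lexicographic order of $(o,i,s,a)$.

For a nonzero subspace $P$ of a coordinate space, let $\tp P$ be the index of the last coordinate that does not vanish on $P$. Let $P^-\subset P$ be the kernel of that coordinate, and let $P^0\subseteq P$ be the kernel of $\Sigma$. We use the subspaces
\[
U_j=\operatorname{span}(e_1,\dots,e_j)\subseteq\RR^{S_o},\qquad
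V_J=\operatorname{span}\big(e_1,\ e_a-e_{a'}:a,a'\in J\big)\subseteq\RR^\AA,
\]
for $1\le j\le d_o$ and $\emptyset\ne J\subseteq\AA$. Note that $\dim V_J=|J|$. Each of the four families $U_j$, $U_j^0$, $V_J$, $V_J^0$, together with the zero space, is closed under $P\mapsto P^-$. In the first two families, $\tp P^-=\tp P-1$ whenever $P^-\ne0$.

\begin{definition}
A \emph{subproblem} has a number of blocks $0\le m\le|\OO|$, signs $\sigma_o=\pm1$, and a flat
\[
E=\{v:\ z_{o,i}(v)=0\text{ for all }o\text{ and all }i>i_o\},
\]
where $i_o\le q$ for all $o$ and $i_o=q$ for $o<m$. Its variables include $v\in E$ and rank-one matrices $\eta_o\in P_o\otimes Q_o$ for $o\le m$. It has a function $L$ and an \emph{expected number} $\nu$, of one of two kinds. Write $p_o=\dim P_o$ and $q_o=\dim Q_o$.
\begin{enumerate}
\item Each $P_o$ is some $U_j$ and each $Q_o$ is some $V_J$. There is a further variable $\lambda$, and
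\[
L=\lambda+\sum_{o\le m}\langle\sigma_oA_o(v)-\lambda\one,\eta_o\rangle,\qquad
\nu=[t^{\dim E+1}]\Big(\prod_{o\le m}\delta_{p_o,q_o}-\prod_{o\le m}\delta_{p_o-1,q_o-1}\Big).
\]
\item Each $P_o$ is some $U_j^0$ and each $Q_o$ is some $V_J^0$. For some $o'>m$,
\[
L=z_{o',i_{o'}}(v)+\sum_{o\le m}\langle\sigma_oA_o(v),\eta_o\rangle,\qquad
\nu=[t^{\dim E}]\prod_{o\le m}\delta_{p_o,q_o}.
\]
In formulas that cover both kinds, we put $\lambda=0$ for this kind.
\end{enumerate}
If $E$ is empty we set $\nu=0$.
\end{definition}

There are finitely many subproblems, and each has finitely many nondegenerate critical points. If some $P_o$ or $Q_o$ is zero, then $\nu=0$.

\begin{proposition}\label{prop:construct}
There are algebraically independent real numbers $T_{oisa}$ for which every subproblem has at least $\nu$ real nondegenerate critical points.
\end{proposition}

The proof needs two lemmas.

\begin{lemma}\label{lem:generic}
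Let the $T_{oisa}$ be algebraically independent. At every nondegenerate critical point of a subproblem the following hold.
\begin{enumerate}
\item[(a)] No $z_{o,i}$ vanishes, except those that define $E$.
\item[(b)] If $m\ge1$ and $\eta_m=\rho\otimes\pi$, then $\rho_{\tp P_m}\ne0$ and $\pi_{\tp Q_m}\ne0$.
\item[(c)] Drop one equation of $E$ and extend $L$ to the larger flat by the same formula. Then the derivative of $L$ transversal to $E$ is nonzero.
\item[(d)] If $m<|\OO|$, the bilinear form $\sigma_{m+1}A_{m+1}(v)-\lambda\one$ is nondegenerate on every pair of rational subspaces of equal dimension.
\end{enumerate}
\end{lemma}

\begin{proof}
The critical point continues analytically when the maps $A_o$ vary. By algebraic independence, a polynomial relation over $\mathbb Q$ that holds at the given point holds on this whole branch. So it suffices to break each unwanted relation by a small perturbation.

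(a) If $E$ is a point, use general position. Otherwise precompose all $A_o$ with a translation along $E$. This translates the critical point.

(b) Suppose $\rho_s=0$ for $s=\tp P_m$. Then $\dim P_m\ge2$, and $P_m$ contains a vector $u$ with $\Sigma u=0$ and $u_s\ne0$. Choose a linear form $\phi$ with $\phi(\rho)\ne0$. The automorphism $\mathrm{id}+\eps u\phi$ of $P_m$ preserves $\Sigma$. Transforming $A_m$ by its inverse moves $\rho$ to $\rho+\eps\phi(\rho)u$. The same argument applies to $\pi$.

(c) Let $z=0$ be the dropped equation. If $m\ge1$, add $z(v)B$ to $A_1$ for a constant matrix $B$. This keeps the critical point and changes the derivative by $\pm\langle B,\eta_1\rangle$. If $m=0$, a critical point exists only for the second kind with $E$ a point. Then the claim follows from general position.

(d) Add a constant matrix to $A_{m+1}$, on which the critical point does not depend.
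\end{proof}

\begin{lemma}\label{lem:ift}
Let $F_\eps(u,\xi)=F(u)+\eps h(u,\xi)+O(\eps^2)$ be real analytic in $(u,\xi,\eps)$. Let $u_0$ be a nondegenerate critical point of $F$, and $\xi_0$ one of $h(u_0,\cdot)$. For small $\eps\ne0$, the function $F_\eps$ has a real nondegenerate critical point that tends to $(u_0,\xi_0)$ as $\eps\to0$.
\end{lemma}

\begin{proof}
The system $\partial_uF_\eps=0$, $\eps^{-1}\partial_\xi F_\eps=0$ extends analytically to $\eps=0$. There its Jacobian at $(u_0,\xi_0)$ is block triangular and invertible. Apply the implicit function theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:construct}]
We choose the $T_{oisa}$ one at a time in lexicographic order. Each has sign $(-1)^{is}$ and is transcendental over the earlier ones. Its absolute value must exceed finitely many bounds, specified below, that depend only on earlier entries.

The claim is clear for $m=0$: we have $\nu=0$, except for the second kind on a point, where $\nu=1$. Consider a subproblem with $m\ge1$, nonempty $E$ and nonzero spaces. Write
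\[
P=P_m,\quad Q=Q_m,\quad i=i_m,\quad s=\tp P,\quad a=\tp Q.
\]
Put $\eta_m=\rho\otimes\pi$ and $x=\rho_s$, $y=\pi_a$, $z=z_{m,i}$. Locally we make the factorization unique by fixing one nonzero coordinate. The last entry on which $L$ depends is $T_{misa}$, and
\[
L=f+Txyz,\qquad T=\sigma_mT_{misa},
\]
where $f$ depends only on earlier entries. We show that $L$ has at least $\nu$ real nondegenerate critical points when $|T|$ is large.

Let $E^-=E\cap\{z=0\}$. We use the following smaller subproblems.
\begin{center}
\begin{tabular}{c|l|l}
type&modification&used when\\\hline
I&replace $P,Q$ by $P^-,Q^-$&always\\
II&replace $P,E$ by $P^-,E^-$&always\\
III&replace $Q,E$ by $Q^-,E^-$&always\\
IV&replace $P,Q,E$ by $P^-,Q^-,E^-$&always\\
V&delete block $m$, replace $E$ by $E^-$&$\dim P=\dim Q$\\
VI&delete block $m$, pass to the second kind&first kind and\\
&with objective $z$ and spaces $P_o^0,Q_o^0$&$\dim P=\dim Q=1$
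\end{tabular}
\end{center}
They depend only on earlier entries, so the claim holds for them by induction. The polynomials $\delta_{d-1,k-1}$ satisfy the recurrence \eqref{eq:rec} as well, except that its last term is absent for $d=k=1$. It follows that
\begin{equation}\label{eq:nu}
\nu=\nu_{\rm I}+\nu_{\rm II}+\nu_{\rm III}+2\nu_{\rm IV}+\nu_{\rm V}+\nu_{\rm VI},
\end{equation}
where unused types contribute zero and type VI accounts for the exception.

Let $u_0$ be a real nondegenerate critical point of one of the smaller subproblems. In each case we rescale the remaining variables and apply Lemma~\ref{lem:ift}, with $F$ the function of that subproblem. All coefficients of $h$ below are evaluated at $u_0$.

\smallskip
\emph{Types I, II and III.} For type I put $\eps=1/T$ and $(x,y)=\eps(\hat x,\hat y)$. Then
\[
h=f_x\hat x+f_y\hat y+z\,\hat x\hat y .
\]
By Lemma~\ref{lem:generic}(a) we have $z\ne0$, so $h$ has one critical point, which is nondegenerate. Types II and III are the same with the roles of $x,y,z$ permuted, using Lemma~\ref{lem:generic}(b).

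\smallskip
\emph{Type IV.} Put $\eps=|T|^{-1/2}$ and $(x,y,z)=\eps(\hat x,\hat y,\hat z)$. Then
\[
h=f_x\hat x+f_y\hat y+f_z\hat z+\operatorname{sgn}(T)\,\hat x\hat y\hat z .
\]
The critical equations give $(\hat x\hat y\hat z)^2=-\operatorname{sgn}(T)f_xf_yf_z$. So $h$ has two real nondegenerate critical points provided that
\begin{equation}\label{eq:sign}
Tf_xf_yf_z<0 .
\end{equation}
This inequality is needed for all $u_0$ at once.

Let $a'=\tp Q^-$ and $z'=z_{m,i-1}$. The point $u_0$ depends only on the entries up to $T_{m,i-1,s-1,a'}$. At $u_0$ we have
\begin{align*}
f_x&=\sigma_mT_{m,i-1,s,a'}\;z'\,\pi_{a'}+\cdots,\\
f_y&=\sigma_mT_{m,i-1,s-1,a}\;z'\,\rho_{s-1}+\cdots,\\
f_z&=\sigma_mT_{m,i,s-1,a'}\;\rho_{s-1}\,\pi_{a'}+\cdots.
\end{align*}
In each line the displayed entry comes after $T_{m,i-1,s-1,a'}$ and after every entry in the omitted terms. Its coefficient is nonzero by Lemma~\ref{lem:generic}(a),(b). When that entry is chosen, we may therefore require it to be so large that the displayed term determines the sign of the line, for every $u_0$.

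The three coefficients multiply to the square $(z'\rho_{s-1}\pi_{a'})^2$, and $\sigma_m$ occurs four times in \eqref{eq:sign}. Hence the sign of $Tf_xf_yf_z$ is
\[
(-1)^{is+(i-1)s+(i-1)(s-1)+i(s-1)}=(-1)^{(2i-1)(2s-1)}=-1,
\]
independently of $u_0$. This proves \eqref{eq:sign}.

\smallskip
\emph{Type V.} Write $f=L'+\langle B,\eta_m\rangle$, where $L'$ and $B$ do not involve $\eta_m$. Put $\eps=1/T$, $z=\eps\hat z$ and $\eta_m=\eps\hat\eta$. Then
\[
h=\langle B,\hat\eta\rangle+\hat z\,(c+\hat\eta_{sa}),\qquad c=\partial_zL'.
\]
By Lemma~\ref{lem:generic}(c) we have $c\ne0$. The variable $\hat z$ is a Lagrange multiplier for the constraint $\hat\eta_{sa}=-c$. On this constraint $\hat\eta=-c\,\rho\otimes\pi$ with $\rho_s=\pi_a=1$, and $h=-c\,\rho^TB\pi$. The quadratic part of this function is a multiple of $B$ restricted to $P^-\times Q^-$, which is nondegenerate by Lemma~\ref{lem:generic}(d). So $h$ has one real nondegenerate critical point.

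\smallskip
\emph{Type VI.} Here $P$ and $Q$ are spanned by $e_1$, and $\eta_m$ is a scalar. It is a Lagrange multiplier for a constraint $\lambda=Tz+c(v)$, where $c$ is affine and independent of $T$. Let $\widetilde L$ be the restriction of $L$ to this constraint. Put $\eps=1/T$, and for $o<m$ write
\[
\eta_o=T\,(\rho_o+\eps\hat x_oe_1)\otimes(\pi_o+\eps\hat y_oe_1),\qquad\rho_o\in P_o^0,\quad\pi_o\in Q_o^0 .
\]
Then $\Sigma\eta_o=\eps\hat x_o\hat y_o$, and $\eps\widetilde L=F+\eps h+O(\eps^2)$ with
\[
h=c+\sum_{o<m}\big(\sigma_o\hat x_o\,e_1^TA_o\pi_o+\sigma_o\hat y_o\,\rho_o^TA_oe_1-z\,\hat x_o\hat y_o\big).
\]
As $z\ne0$, this function has one critical point, which is nondegenerate. At the resulting critical point of $\widetilde L$, the multiplier $\eta_m=1-\sum_{o<m}\Sigma\eta_o$ tends to $1$. It is thus nonzero, and we obtain a nondegenerate critical point of $L$.

\smallskip
It remains to see that these points are distinct for large $|T|$. In types I--IV they converge to $u_0$, where $\eta_m\ne0$, and the type is determined by which of $x,y,z$ vanish in the limit. In type V, $\eta_m\to0$ and $\lambda$ stays bounded. In type VI, $|\lambda|\to\infty$. Points of the same type have different limits in the rescaled variables. Now \eqref{eq:nu} completes the induction.
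\end{proof}

The case of one block already has a consequence for games.

\begin{cor}[Games with a common payoff]\label{cor:games}
For all $a,b,c\ge0$ there is a function on $\RR^a\times\RR^b\times\RR^c$, affine in each factor, with $M(a,b,c)$ real nondegenerate critical points. Hence some game with $a+1$, $b+1$ and $c+1$ pure strategies, in which all three players receive the same payoff, has $M(a,b,c)$ regular totally mixed Nash equilibria.
\end{cor}

\begin{proof}
Take one block of size $(a+1)\times(b+1)$ and $q=c$. Eliminating $\lambda$ leaves the function $\rho^TA(v)\pi$ on $\{\Sigma\rho=\Sigma\pi=1\}$. By Proposition~\ref{prop:construct} and Lemma~\ref{lem:polar}, it has at least $M(a,b,c)$ real nondegenerate critical points. Choose a simplex in each factor so that their product contains these points in its interior, and take the vertices as pure strategies. The points become regular totally mixed equilibria. No game of this format has more than $M(a,b,c)$ of them \cite{McM}.
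\end{proof}

\subsection{Realization by transition probabilities}

The matrix $C$ of a decision process has the special form \eqref{eq:C}. We reach it by shrinking the simplex of actions towards a point. The spaces $V_J$ were chosen as the limits of the spans of its faces.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Apply Proposition~\ref{prop:construct} with $q=n-1$. Let $C_1$ be the $(n-1)\times n$ matrix whose column for the state $s\in S_o$ is the gradient of $\sigma_oA_o(v)_{s1}$. By algebraic independence it has rank $n-1$, and its kernel is spanned by a vector $\rho^*$ with nonzero sum on each class $S_o$. Changing $\sigma_o$ changes the sign of $\rho^*$ on $S_o$. Choose the signs so that all these sums are positive, and scale so that $\Sigma\rho^*=1$.

Let $\mu$ be a strictly positive vector with the same sum as $\rho^*$ on each class. Choose automorphisms $H_o$ of $\RR^{S_o}$ that preserve $\Sigma$ and such that $H=\bigoplus_oH_o$ maps $\mu$ to $\rho^*$. The matrices $C_1H$ and $I-\mu\one^T$ have the same kernel. We can therefore identify $\RR^{n-1}$ with the vectors of sum zero in such a way that $C_1H=I-\mu\one^T$.

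For $\eps>0$ the map $\Theta_\eps\pi=(1-\eps)(\Sigma\pi)e_1+\eps\pi$ is an automorphism of $\RR^\AA$ that preserves $\Sigma$. Define $r$ and $C$ by
\[
(r+C^Tv)_o=\sigma_oH_o^TA_o(v)\,\Theta_\eps .
\]
As $\eps\to0$, the column $C_{sa}$ tends to $e_s-\mu$. So the vectors $\alpha(\cdot|s,a)$ determined by \eqref{eq:C} have sum one and tend to $\mu$. For small $\eps$ they are strictly positive transition probabilities.

Substitute $H_o\rho\otimes\Theta_\eps\pi$ for each block $\rho\otimes\pi$. The Lagrangian \eqref{eq:L} on $K$ becomes the function of a subproblem of the first kind with all blocks, $E=\RR^{n-1}$ and $P_o=\RR^{S_o}$, except that $Q_o=\Theta_\eps(\RR^{K_o})$. These spaces converge to $V_{K_o}$. The limiting subproblem has at least $\nu=D(K)$ real nondegenerate critical points. They persist for small $\eps$, and then under small changes of $(\alpha,\mu,r)$.

There are finitely many $K$, so one open set of data serves all of them. Remove the nongeneric data from this set. By Proposition~\ref{prop:upper} there are then no further complex critical points.
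\end{proof}

\subsection{Evaluation of the formula}

Table~\ref{tab} compares the sum of $D(K)$ over all components with the partially observable cases in Tables~1 and~2 of \cite{DGMMR}. By Theorem~\ref{thm:real}, the last column is the largest number of real critical points for generic data. It occurs with positive probability in the random model of those experiments.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|r|r|r|r|}\hline
$|\AA|$&$(d_o)$&bound in \cite{DGMMR}&complex, observed&real, mean&$\sum_KD(K)$\\\hline
2&$(3)$&10&6&4.4&6\\
2&$(2,1)$&10&10&8.2&10\\\hline
3&$(4)$&1419&45&17.1&45\\
3&$(3,1)$&2237&129&68.7&129\\
3&$(2,2)$&1265&263&136&263\\
3&$(2,1,1)$&1189&216&168&216\\\hline
3&$(5)$&9411&71&21.4&71\\
3&$(4,1)$&23745&234&87&234\\
3&$(3,2)$&13431&626&213&607\\
3&$(3,1,1)$&24363&558&285&558\\
3&$(2,2,1)$&12159&1260&624&1260\\
3&$(2,1,1,1)$&9195&810&624&810\\\hline
\end{tabular}
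\medskip
\caption{Critical points over all boundary components.}\label{tab}
\end{table}

The formula agrees with the observed complex count in every row except $(3,2)$. The experiments use a reduced set of quadrics, whose zero set has extra linear components outside the rank-one locus. For $(k_1,k_2)=(2,2)$, the component on which the reference row of the first block vanishes gives two solutions on each of nine faces. For $(k_1,k_2)=(3,3)$, the component on which both row sums of the second block vanish gives one more. This accounts for the difference of $19$.

\section{Critical points that are policies}\label{sec:feasible}

For games, real solutions can be made feasible by enlarging the strategy simplices, as in Corollary~\ref{cor:games}. The proof of Theorem~\ref{thm:real} had to shrink a simplex instead. In this section we show that this reflects a real obstruction, and that additional states overcome it. Both results use the following supply of reward functions.

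\begin{lemma}\label{lem:paths}
Let $\ell_{ij}$, $0\le i<j\le n$, be affine functions on $\Delta_\AA$. For every $\gamma\in(0,1)$ there is a blind process with $n$ states and uniform $\mu$ whose reward is
\[
R=\sum_{0=i_0<i_1<\dots<i_p=n}\ell_{i_0i_1}\cdots\ell_{i_{p-1}i_p}.
\]
\end{lemma}

\begin{proof}
Number the states $0,\dots,n-1$. On $\RR^\SS$ use the linear coordinates $u_0=\Sigma\rho$ and $u_j=\eps^{-j}(\rho_j-\Sigma\rho/n)$ for $1\le j<n$. Define a matrix $P_\pi$, affine in $\pi$, by
\[
u_0\circ P_\pi=u_0,\qquad u_j\circ P_\pi=\gamma^{-1}\sum_{i<j}\ell_{ij}(\pi)\,u_i .
\]
Its columns sum to one and its entries are $1/n+O(\eps)$. For small $\eps$ it therefore comes from a transition kernel. Equation \eqref{eq:flow} becomes $u_0=1$ and $u_j=\sum_{i<j}\ell_{ij}u_i$. Take for $r$ the coefficients of the bilinear form $\sum_{i<n}\ell_{in}(\pi)u_i(\rho)$.
\end{proof}

\begin{theorem}[At most half on an edge]\label{thm:edge}
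Let $K$ be an edge on which the observation $o$ randomizes, so that $D(K)=2d_o-2$. For all data, at most $d_o-1$ nondegenerate critical points on $K$ are feasible. This number is attained on an open set of data.
\end{theorem}

The upper bound is an instance of the shape-preserving properties of rational B\'ezier curves; see \cite{CGP}. We include the classical corner-cutting argument.

\begin{proof}
Put $d=d_o$ and parametrize the edge by $p\in[0,1]$. For the moment give each $s\in S_o$ its own parameter $p_s$, and let $P$ be the resulting transition matrix. By Cramer's rule, the reward is a bordered determinant divided by $\det(I-\gamma P)>0$. Each $p_s$ occurs in one column only, so both determinants are multiaffine. Interpolating them at the vertices of the cube and setting all $p_s=p$ gives
\[
R(p)=\frac{\sum_{j=0}^dw_jc_j\,p^j(1-p)^{d-j}}{\sum_{j=0}^dw_j\,p^j(1-p)^{d-j}},\qquad w_j>0 .
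\]

Multiply numerator and denominator by $p+(1-p)$. The new sequence $(c'_j)$ has the same endpoints as $(c_j)$, and $c'_j$ lies between $c_{j-1}$ and $c_j$. Its terms are thus met in order along the polygonal path through $(c_j)$, so the number of monotone pieces does not increase. After $N$ such steps the sequence is
\[
c_j^{(N)}=\frac{\sum_iw_ic_i\binom N{j-i}}{\sum_iw_i\binom N{j-i}},
\]
and it still has at most $d$ monotone pieces. It tends to $R(p)$ when $N\to\infty$ and $j/N\to p\in(0,1)$. Hence $R$ has at most $d$ monotone pieces, and at most $d-1$ nondegenerate critical points in $(0,1)$.

For sharpness, use Lemma~\ref{lem:paths} to realize on $S_o$ a product of $d$ linear factors with distinct roots in $(0,1)$. Make all other states absorbing with reward zero, and take $\mu$ uniform. The $d-1$ critical points are nondegenerate, so they survive perturbation.
\end{proof}

Consequently, for generic data with at least two actions, all critical points are feasible only in the fully observable case. In Example~\ref{ex:run} all ten can be real, but at least two are always infeasible.

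\begin{theorem}[Doubling the states]\label{thm:double}
Let $m\ge1$, $q\ge0$ and $\gamma\in(0,1)$. There is an open set of blind processes with $2m+1$ states and $2m+q+1$ actions whose reward has at least $M(m,m,q)$ nondegenerate critical points in the interior of the policy simplex. In particular, for odd $n\ge3$, a blind controller with $n$ states can have at least $3^{n-1}/n^3$ such points.
\end{theorem}

\begin{proof}
Write the function of Corollary~\ref{cor:games} on $\RR^m\times\RR^m\times\RR^q$ as
\[
\sum_{i,j=0}^mx_i\,b_{ij}(z)\,y_j,\qquad x_0=y_0=1,
\]
with $b_{ij}$ affine. Identify the policy simplex with a simplex in $\RR^{2m+q}$ that contains the $M(m,m,q)$ critical points in its interior.

Form an acyclic graph with vertices $0,\dots,m$ and $0',\dots,m'$, with source $0$ and sink $0'$. Give the edge $i\to j'$ the label $b_{ij}$. For $i,j\ge1$, give $0\to i$ the label $x_i$ and $j'\to0'$ the label $y_j$. The sum over all paths from source to sink is our function. Lemma~\ref{lem:paths} realizes it with $2m+1$ states, and nondegenerate critical points persist under perturbation.

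Finally, choose $i$ with $2^i\binom mi\ge3^m/(m+1)$ and put $q=2i$. Then
\[
M(m,m,q)=\sum_j\binom qj\binom mj\binom m{q-j}\ge\binom{2i}{i}\binom mi^2\ge\frac{9^m}{(2m+1)^3}.\qedhere
\]
\end{proof}

\section{Conclusion and Outlook}

For state aggregation, the largest number of real critical points equals the generic number of complex ones, and it is attained on all boundary components simultaneously. The small real counts in the experiments are therefore a feature of the sampling distribution. A smaller worst-case bound on the number of critical policies has to use the inequalities $\eta\ge0$. On edges these save exactly a factor of two.

We have not determined the largest number of feasible critical points on components of higher dimension. Theorem~\ref{thm:double} gives only a lower bound, and the points it constructs are saddles. The largest number of local maxima also remains open.

\end{document}
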